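\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill\rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of a stable limit theorem for linear processes with coefficients $i^{-1}\ell(i)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process with coefficients $i^{-1}\ell(i)$, where $\ell$ is positive and slowly varying, and with centered i.i.d.\ innovations in the domain of attraction of an $\alpha$-stable law, $1<\alpha\le 2$. F.~Xu showed that the finite-dimensional distributions of its normalized partial sums converge to those of a stable L\'evy process. We give a short proof of this theorem. One application of Minkowski's inequality controls the difference between the partial sum and a multiple of the random walk of the innovations, and this reduces the theorem to the i.i.d.\ case.
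\end{abstract}

\section{Introduction}

Let $\{\varepsilon_j: j\in\mathbb{Z}\}$ be centered i.i.d.\ random variables in the domain of attraction of an $\alpha$-stable law, $\alpha\in(1,2]$, and let $\ell$ be a positive function, slowly varying at infinity. We study the linear process
\begin{equation}\label{lp}
X_n=\sum_{i=1}^{\infty}a_i\varepsilon_{n-i},\qquad a_i=i^{-1}\ell(i).
\end{equation}
The series converges almost surely, since $\E|\varepsilon_1|^p<\infty$ and $\sum_i a_i^p<\infty$ for $1<p<\alpha$. The assumption on the innovations will be used through the classical expansion of $\varphi(u)=\E e^{\iota u\varepsilon_1}$, where $\iota=\sqrt{-1}$:
\begin{equation}\label{char}
\ln\varphi(u)=-(\sigma+o(1))\,|u|^{\alpha}H(|u|^{-1})\,(1-\iota D\sgn u),\qquad u\to0
\end{equation}
(see \cite[Theorem 2.6.5]{IL}). Here $\sigma>0$ and $D\in\mathbb{R}$ are constants, and $H$ is slowly varying at infinity. Any choice of $\sigma$, $D$ and $H$ satisfying \eqref{char} is allowed.\footnote{In \cite{X} the innovations have infinite variance and tails of order $x^{-\alpha}h(x)$, and $H(t)$ is $h(t)$ for $\alpha<2$ and $-\int_0^t s^2\,d(h(s)/s^2)$ for $\alpha=2$. This is a special case of \eqref{char}. The closed form for $\sigma$ printed in \cite{X} is negative, so it is a misprint. We need no closed form for $\sigma$ or $D$.}

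Stable limits for partial sums of linear processes and for weighted sums are studied in \cite{A,DR,KM,BJL}, among other papers. The coefficients in \eqref{lp} lie on the boundary between the summable and non-summable cases, and their limit theorem is due to Xu \cite{X}. His proof evaluates the joint characteristic function of the partial sums at several times. It divides the innovations into the remote past, two parts of the recent past, and the bulk and edge of each time block, and then removes the cut-offs by iterated limits. Two later papers contain related arguments. Xiong, Xu and Yu \cite[Section 3]{XXY}, who treat nonlinear functionals, approximate by a multiple of the random walk of the innovations. Their Proposition 3.4 handles the error with a similar cut-off and iterated limit. Yu \cite{Y} treats tempered coefficients when $\sum_i a_i=\infty$. That paper obtains functional and second-order limits, using a limit theorem for weighted arrays and the convergence of rescaled coefficient kernels.

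We also compare the partial sum with a multiple of the random walk. This is an old idea, found in the Beveridge--Nelson method of Phillips and Solo \cite{PS} and in Peligrad and Utev \cite{PU}. Wu and Woodroofe \cite[Theorem 1 and Example 1]{WW} use a multiple depending on the sample size, and cover $a_i=1/i$ when the variance is finite. Our bound \eqref{potter} on $\varphi$ is a standard use of Potter's inequality, and a version of it appears in the proof of \cite[Lemma 2.7]{Y}. The simplification lies in the treatment of the error. We group its terms by the \emph{lag} $i$ instead of by the position of the innovation. Every group then has an explicit norm, and Minkowski's inequality adds these norms up. No auxiliary cut-off has to be removed, no pointwise asymptotics of the coefficients of the partial sums are needed, and joint distributions are computed only for the random walk.

To state the theorem, let $Z=\{Z_t:t\ge0\}$ be the L\'evy process with
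\begin{equation}\label{limit}
\E e^{\iota uZ_t}=\exp\big(-t\sigma|u|^{\alpha}(1-\iota D\sgn u)\big).
\end{equation}
As in \cite{A,X}, let $H_\alpha$ be a positive slowly varying function such that $H\big(N^{1/\alpha}H_\alpha^{1/\alpha}(N)\big)\sim H_\alpha(N)$. Put
\[
B_N=N^{1/\alpha}H_\alpha^{1/\alpha}(N),\qquad L_N=\sum_{i=1}^N a_i,\qquad A_N=B_NL_N.
\]
In this notation the defining property of $H_\alpha$ reads
\begin{equation}\label{BN}
NB_N^{-\alpha}H(B_N)\longrightarrow1.
\end{equation}

\begin{theorem}[Xu \cite{X}]\label{thm1}
Let $\alpha\in(1,2]$, let the i.i.d.\ innovations satisfy \eqref{char}, and define $X_n$ by \eqref{lp} with $\ell$ positive and slowly varying. Then, as $N\to\infty$,
\[
\Big\{A_N^{-1}\sum_{n=1}^{[Nt]}X_n:\ t\ge0\Big\}\overset{f.d.d.}{\longrightarrow}\{Z_t:\ t\ge0\},
\]
that is, all finite-dimensional distributions converge.
\end{theorem}

\begin{remark}
The function $\ell$ need not be monotone or smooth, and $\sum_i a_i$ may be finite or infinite. The proof treats $\alpha<2$ and $\alpha=2$ together.
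\end{remark}

We write $[x]$ for the integer part of $x$, and $\|b\|_r=(\sum_{j\in\mathbb{Z}}|b(j)|^r)^{1/r}$ for a sequence $b$. The letter $c$ stands for finite constants that do not depend on $N$ or on the real variables $u$ and $x$. We use two textbook facts about a positive slowly varying function $f$.

\smallskip
\noindent\emph{Karamata's theorem} \cite[Propositions 1.5.8, 1.5.9a and 1.5.10, applied to step functions]{BGT}. For $\rho>0$,
\[
\sum_{i\le N}i^{\rho-1}f(i)\sim\frac{N^{\rho}f(N)}{\rho},\qquad
\sum_{i>N}i^{-\rho-1}f(i)\sim\frac{N^{-\rho}f(N)}{\rho}.
\]
Also, $F(y)=\sum_{i\le y}i^{-1}f(i)$ is slowly varying and $f(N)/F(N)\to0$. In particular,
\begin{equation}\label{LN}
\ell(N)/L_N\to0\qquad\text{and}\qquad L_{[Nt]}/L_N\to1\quad\text{for every }t>0.
\end{equation}

\noindent\emph{Potter's inequality} \cite[Theorem 1.5.6]{BGT}. For every $\eta>0$ there is $K>0$ such that $f(y)/f(z)\le2\max\{(y/z)^{\eta},(z/y)^{\eta}\}$ whenever $y,z\ge K$.

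\section{Proof of Theorem \ref{thm1}}

\begin{proof}
Put
\[
S_N=\sum_{n=1}^NX_n,\qquad T_N=\sum_{n=1}^N\varepsilon_n,\qquad R_N=S_N-L_NT_N .
\]
Let $I=\{1,\dots,N\}$, and set $a_i=0$ for $i\le0$. Adding finitely many almost surely convergent series gives
\[
R_N=\sum_{j\in\mathbb{Z}}b_N(j)\,\varepsilon_j,\qquad b_N(j)=\sum_{n=1}^Na_{n-j}-L_N\one_I(j).
\]
Fix $\eta\in(0,\alpha-1)$, and let $p=\alpha-\eta>1$ and $q=\alpha+\eta$. We prove below that, for all large $N$,
\begin{equation}\label{mink}
\|b_N\|_r\le c\,N^{1/r}\ell(N)\qquad\text{for }r\in\{p,q\},
\end{equation}
and
\begin{equation}\label{potter}
N\,|1-\varphi(x/B_N)|\le c\,(|x|^p+|x|^q)\qquad\text{for all }x\in\mathbb{R}.
\end{equation}

These two estimates imply the theorem. Recall that $|1-\prod_jz_j|\le\sum_j|1-z_j|$ when all $|z_j|\le1$. Using independence, then \eqref{potter}, and then \eqref{mink}, we obtain for every real $u$
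\begin{align}\label{error}
\big|1-\E e^{\iota uR_N/A_N}\big|
&\le\sum_{j\in\mathbb{Z}}\Big|1-\varphi\Big(\frac{u\,b_N(j)}{L_NB_N}\Big)\Big|
\le\frac cN\sum_{r\in\{p,q\}}\Big|\frac{u}{L_N}\Big|^r\|b_N\|_r^r\nonumber\\
&\le c\sum_{r\in\{p,q\}}\Big|\frac{u\,\ell(N)}{L_N}\Big|^r .
\end{align}
The right-hand side tends to $0$ by \eqref{LN}, so $R_N/A_N\to0$ in probability.

The process $\{T_{[Nt]}/B_N: t\ge0\}$ has independent increments. For $0\le s<t$ and $u\neq0$, \eqref{char}, \eqref{BN} and the slow variation of $H$ give
\[
([Nt]-[Ns])\ln\varphi(u/B_N)\longrightarrow-(t-s)\,\sigma|u|^{\alpha}(1-\iota D\sgn u).
\]
Hence its finite-dimensional distributions converge to those of $Z$. Finally, for $t>0$ and large $N$,
\[
\frac{S_{[Nt]}}{A_N}=\frac{L_{[Nt]}}{L_N}\cdot\frac{T_{[Nt]}}{B_N}+\frac{A_{[Nt]}}{A_N}\cdot\frac{R_{[Nt]}}{A_{[Nt]}},
\]
where $L_{[Nt]}/L_N\to1$ and $A_{[Nt]}/A_N\to t^{1/\alpha}$. The theorem follows by applying Slutsky's lemma at any finite set of times; the time $t=0$ is trivial.

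\medskip
\noindent{\bf Proof of \eqref{mink}}: Separate the lags $i=n-j$ that are at most $N$ from those that exceed $N$:
\[
b_N(j)=\sum_{i=1}^Na_i\big(\one_I(j+i)-\one_I(j)\big)+\sum_{n=1}^Na_{n-j}\one_{\{n-j>N\}}.
\]
For $1\le i\le N$, shifting $I$ by $i$ changes its indicator at exactly $2i$ points. So the bracket, as a sequence in $j$, has norm $(2i)^{1/r}$. Each term of the second sum has norm $(\sum_{i>N}a_i^r)^{1/r}$. Since $r>1$, Minkowski's inequality and Karamata's theorem give
\[
\|b_N\|_r\le2^{1/r}\sum_{i=1}^Ni^{1/r-1}\ell(i)+N\Big(\sum_{i>N}i^{-r}\ell^r(i)\Big)^{1/r}\le c\,N^{1/r}\ell(N).
\]

\medskip
\noindent{\bf Proof of \eqref{potter}}: Choose $K$ so large that Potter's inequality holds for $H$ with exponent $\eta$, and that $|1-\varphi(u)|\le c|u|^{\alpha}H(|u|^{-1})$ for $0<|u|\le1/K$. The latter is possible by \eqref{char}. Take $N$ so large that $B_N\ge K$. If $0<|x|\le B_N/K$, then by \eqref{BN},
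\[
N|1-\varphi(x/B_N)|\le c\,|x|^{\alpha}\,NB_N^{-\alpha}H(B_N)\,\frac{H(B_N/|x|)}{H(B_N)}\le c\,|x|^{\alpha}\max\{|x|^{-\eta},|x|^{\eta}\}.
\]
If $|x|>B_N/K$, the left-hand side is at most $2N\le2N(K|x|/B_N)^q\le c|x|^q$, because $q>\alpha$ implies $N/B_N^q\to0$. The case $x=0$ is trivial.
\end{proof}

\begin{remark}
Positivity of the coefficients was used only to obtain \eqref{LN}. Suppose instead that the $a_i$ are real, that $|a_i|\le i^{-1}\ell(i)$, and that $|L_N|/\ell(N)\to\infty$. Then \eqref{mink} holds with the same proof. Potter's inequality gives $L_{[Nt]}-L_N=O(\ell(N))$ for each $t>0$, so \eqref{LN} holds too. Thus the conclusion of Theorem \ref{thm1} remains true, with $A_N=B_NL_N$.
\end{remark}

\end{document}
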